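# Transitive Closeness Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality of distributions is transitive, but the verdicts of a closeness tester are not. We determine what it costs to make them so. Given samples from $k$ arbitrary distributions over $[n]$, the goal is to partition them so that $\varepsilon$-far pairs are separated and each identical pair is split with probability at most $\rho$. When a verdict may depend only on the two samples compared, the task is the same as replicably computing a label that tells far distributions apart. It then takes $\Theta(n\varepsilon^{-2}\rho^{-2})$ samples per distribution. Our main result is that pooling the samples restores sublinear complexity. With $\ell=\min(k,1/\rho)$, the optimal number of samples per distribution is
$$\tilde\Theta\big(n^{2/3}\varepsilon^{-4/3}+\sqrt{n\ell}\,\varepsilon^{-2}+\ell^2\varepsilon^{-2}\big).$$
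In particular, for constant $\varepsilon$, transitivity among as many as $n^{1/3}$ distributions costs only logarithmic factors. As an application, laboratories that pool their data can reach replicable verdicts with polynomially fewer samples than laboratories working in isolation.

## 1 Introduction

A conclusion drawn from data is more credible when a fresh sample leads to the same conclusion. Impagliazzo, Lei, Pitassi and Sorrell turned this principle into a requirement on algorithms.

**Definition 1.1** (Replicability [ILPS22]). An algorithm $\mathcal A$ with random string $r$ is *$\rho$-replicable* if $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$ whenever $S,S'$ are independent i.i.d. samples from a common distribution.

The notion has since been related to differential privacy [BGH+23] and to isoperimetry [HIKLY24]. In distribution testing, Liu and Ye [LY24] studied it for uniformity. Diakonikolas, Gao, Kane, Liu and Ye [DGKLY25], and independently Aamand et al. [AACNS25], treated closeness testing, the task of distinguishing $\mathbf p=\mathbf q$ from $d_{\rm TV}(\mathbf p,\mathbf q)\ge\varepsilon$. They showed that its replicable sample complexity is
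$$\tilde\Theta\big(n^{2/3}\varepsilon^{-4/3}\rho^{-2/3}+\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2}\big).\tag{1}$$

In this work we examine a different link between closeness testing and replicability. Both concern two samples from one distribution: a closeness tester should declare them alike, and a replicable algorithm should map them to the same output. However, having the same output is an equivalence relation, while passing a closeness test is not. An analyst who compares $k$ data sets may be told that each matches the next and that the first differs from the last. Such verdicts do not say which data sets can be treated as replications of one another. We therefore ask:

*How many samples does it take to make closeness testing transitive?*

**Definition 1.2** ($(\varepsilon,\rho)$-transitive closeness testing). A tester receives $m$ independent samples from each of $k$ unknown distributions $\mathbf p_1,\dots,\mathbf p_k$ over $[n]$, and outputs a partition of $[k]$ into blocks. For every input and all $a,b\in[k]$:

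* (Completeness) If $\mathbf p_a=\mathbf p_b$, then $a,b$ share a block with probability at least $1-\rho$.
* (Soundness) If $d_{\rm TV}(\mathbf p_a,\mathbf p_b)\ge\varepsilon$, then $a,b$ lie in different blocks with probability at least $2/3$.

The sample complexity is $m$, the number of samples *per distribution*.

No promise is made about the input. Distances in $(0,\varepsilon)$ are allowed, just as Definition 1.1 applies outside the promise of a testing problem.

For two distributions and constant error, the complexity is $\Theta(n^{2/3}\varepsilon^{-4/3}+\sqrt n\,\varepsilon^{-2})$ [BFRSW00, CDVV14]; see also [DK16, DGKPP21]. For collections, Levi, Ron and Rubinfeld [LRR13] test whether a good clustering exists. Kumar, Pote and Scarlett [KPS25, KPS26] recover a clustering under the promise that every pair is identical or $\varepsilon$-far. Under that promise, correct pairwise verdicts are automatically transitive. Grouping noisy real-valued means by cutting at gaps goes back to Tukey [Tuk49]. To our knowledge, the problem in Definition 1.2 has not been studied.

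The natural solution from known tools tests all pairs at distance $\varepsilon/k$ and outputs the connected components of the accepted pairs. It uses $\tilde O(n^{2/3}(k/\varepsilon)^{4/3}+\sqrt n\,(k/\varepsilon)^2)$ samples per distribution, which is superlinear once $k\gg n^{1/4}$. We show that this is far from optimal.

### 1.1 Our Results

Throughout, $n,k\ge2$ and $\varepsilon,\rho\in(0,c_0]$ for a small universal constant $c_0\le1/64$. We set
$$\ell=\min(k,1/\rho),\qquad m^\star=\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n\ell}}{\varepsilon^2}+\frac{\ell^2}{\varepsilon^2}.$$
Our main contribution is the following tester.

**Theorem 1.3** (Transitive Closeness Tester). *There is a polynomial-time $(\varepsilon,\rho)$-transitive closeness tester with sample complexity $m^\star\cdot\mathrm{polylog}(k/\rho)$. With probability at least $1-\rho$, none of its blocks contains an $\varepsilon$-far pair and, if $\rho\le1/k$, no identical pair is split.*

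All three terms are necessary.

**Theorem 1.4** (Lower Bound for Transitive Closeness Testing). *Every $(\varepsilon,\rho)$-transitive closeness tester has sample complexity $\Omega(m^\star/\log^3(\ell/\varepsilon))$.*

The first term of $m^\star$ does not depend on $\ell$. Since $\sqrt{n\ell}=(n^{2/3})^{3/4}(\ell^2)^{1/4}$, the complexity for constant $\varepsilon$ is $\tilde\Theta(n^{2/3}+\ell^2)$. Thus $k=n^{1/3}$ distributions can be partitioned with $\tilde O(n^{2/3})$ samples from each, which is already needed to compare two. The natural solution uses about $n^{7/6}$.

Our tester uses the other $k-2$ data sets in deciding whether two distributions belong together, and this cannot be avoided. Call a tester *pairwise* if it applies a two-sample test whose acceptance relation on $[n]^m$ is an equivalence relation for each random string $r$. Equivalently, it gives each sample $S$ a label $h(S;r)$ and groups equal labels. Completeness then says exactly that $h$ is $\rho$-replicable.

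**Theorem 1.5** (Pairwise Testers and Unboundedly Many Distributions). *The sample complexity of pairwise $(\varepsilon,\rho)$-transitive closeness testing is $\Theta(n\varepsilon^{-2}\rho^{-2})$. The same holds for general testers once $k$ is sufficiently large in terms of $n,\varepsilon,\rho$.*

Hence some dependence on $k$ must remain in Theorem 1.3, even for constant $\rho$. For pairwise testers with constant $\varepsilon$ and $\rho$, a lower bound of $\tilde\Omega(n)$ already follows from the communication lower bound of Andoni, Malkin and Shekel Nosatzki [AMN19].

Finally, a partition lets any number of laboratories agree on the outcome of any test.

**Corollary 1.6** (Replicability from Pooled Data). *Suppose a property of distributions over $[n]$ can be tested at distance $\varepsilon/2$ with $m_0$ samples. Then $O(m_0\log(k/\rho))+m^\star\,\mathrm{polylog}(k/\rho)$ samples from each of $k$ distributions suffice to test all of them at distance $\varepsilon$, with the following guarantees. All verdicts are correct with probability at least $1-\rho$. Any two identical distributions receive the same verdict with probability at least $1-\rho$.*

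For example, let each laboratory hold a pair of distributions to be tested for closeness, viewed as a single distribution over $[2n]$. For $k\ge1/\rho$, and up to factors polylogarithmic in $k$, the cost per laboratory is
$$n^{2/3}\varepsilon^{-4/3}+\sqrt n\,\varepsilon^{-2}\rho^{-1/2}+\varepsilon^{-2}\rho^{-2}.$$
This is nearly optimal (Remark 5.4). Compared with the cost (1) for isolated laboratories, $\rho$ disappears from the first term and its exponent is halved in the second.

We have not optimized the logarithmic factors, and the exact growth in $\log k$ remains open. So does the total sample complexity when samples may be allocated adaptively among the distributions.

### 1.2 Technical Overview

**Transitive Testing Upper Bounds.** We build a graph on $[k]$ in which identical distributions are adjacent and far ones are more than roughly $\ell$ steps apart. A standard low-diameter decomposition then gives the partition.

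The key observation is that a long path supplies the data needed to cut it. If $i$ and $j$ are at finite distance at least $s$, then the balls of radius $s$ around them each contain $s$ vertices, and hence $sm$ samples. Given $M$ samples from each of two $\varepsilon$-far distributions, the sign of the difference of their histograms is a bounded function whose means under the two distributions differ by at least about
$$\min\big(\varepsilon^2M/n,\ \varepsilon^2\sqrt{M/n},\ \varepsilon\big).$$
Learned distinguishers of this kind are studied in [GHP23], and the same three regimes appear in the expectation gap of [DGKPP21]. Fresh samples compare the means of a bounded function across an edge to accuracy $1/\sqrt m$. So no path of length $O(s)$ can bridge the gap if the expression above, at $M=sm$, is well above $s/\sqrt m$. The three cases give the three terms of $m^\star$, and in the first case $s$ cancels.

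Two difficulties remain. First, the mixture over a ball need not resemble its center. We address this by passing from $i$ to $j$ through balls whose radii double and then halve. Second, deleting edges changes the balls. A function learned from two balls may separate them only because of vertices that then drop out. We therefore repeat the procedure. Balls can only shrink, so in some round all the relevant ones lose just a small fraction of their vertices. We bound the influence of the lost vertices by a small multiple of the worst discrepancy in the current graph. That discrepancy then contracts geometrically.

**Transitive Testing Lower Bounds.** As in the replicability lower bounds of [LY24, DGKLY25, AACNS25], we interpolate between the uniform distribution and a random perturbation of it. Here the whole chain is presented at once. Between consecutive members we insert an exact copy of one of them, chosen by a hidden bit. A tester must cut the chain somewhere, and must learn the bit at that place. We show that it cannot guess even one bit of its choosing.

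For Theorem 1.5, a tester for very many distributions induces a sparse cut of the *sample random walk* of [DGKLY25]. For a Gaussian family of hard instances, we show that this walk has conductance $\Omega(1/(1+\varepsilon\sqrt{m/n}))$.

## 2 Preliminaries

### 2.1 Notation

We view distributions as vectors, and write $\hat{\mathbf p}$ for an empirical distribution. For nonempty $A\subseteq[k]$, let $\mathbf p_A=|A|^{-1}\sum_{a\in A}\mathbf p_a$. For a graph $H$ on $[k]$, let $d_H$ be its shortest-path distance, and let
$$\mathrm{Ball}_H(i,s)=\{a:d_H(i,a)<s\}.$$
In particular, $\mathrm{Ball}_H(i,1)=\{i\}$. We set $\mathrm{sgn}(0)=0$.

### 2.2 Probability

**Fact 2.1** (Concentration). *Let $L\ge1$.*

1. *(Hoeffding–Azuma) Suppose each martingale difference $Y_t$ lies in an interval of length $2c_t$ determined by the past. Then $|\sum_tY_t|\le(2L\sum_tc_t^2)^{1/2}$ except with probability $2e^{-L}$.*
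2. *(Chernoff) A Poisson or binomial variable with mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$.*
3. *With $m$ samples, $\mathbb E\|\hat{\mathbf p}-\mathbf p\|_2^2\le1/m$. By McDiarmid's inequality, $\|\hat{\mathbf p}-\mathbf p\|_2\le2\sqrt{L/m}$ except with probability $e^{-L}$.*

**Fact 2.2** (Maurey–Pisier; see [Pis86]). *If $z,z'$ are independent standard Gaussian vectors and $G$ is continuously differentiable, then $\mathbb E|G(z)-G(z')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla G(z)\|_2$.*

To see this, integrate along $z\sin t+z'\cos t$ for $t\in[0,\pi/2]$. At each time, the position and the velocity are independent standard Gaussians.

For $y,z\ge0$, define
$$\gamma(y,z)=\frac{|y-z|}{|y-z|+\sqrt{1+\min(y,z)}},\qquad \psi(y,z)=|y-z|\,\gamma(y,z).$$
Up to constants, $\psi$ is the per-element bound on the expectation gap in [DGKPP21, Claim 3.4].

**Claim 2.3** (Sign of a Poisson Difference). *Let $X\sim\mathrm{Poi}(y)$ and $Y\sim\mathrm{Poi}(z)$ be independent. Then $\mathbb E\,\mathrm{sgn}(X-Y)$ has the sign of $y-z$, and its absolute value lies in $[\gamma(y,z)/40,\ 6\gamma(y,z)]$.*

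The proof is in Appendix A.

### 2.3 Random Partitions

We use the partitioning scheme of Călinescu, Karloff and Rabani [CKR04].

**Lemma 2.4.** *For a graph $H$ on $[k]$ and an integer $r\ge1$, one can efficiently sample a partition with two properties. Vertices in the same block are at distance at most $2r$ in $H$. Each edge is cut with probability at most $(1+\ln k)/r$.*

*Proof.* Pick $u\in[r]$ uniformly and order the vertices at random. Assign each vertex to the first vertex within distance $u$ of it.

Fix an edge $ab$, and let $e_c=\min(d_H(c,a),d_H(c,b))$. The edge can be cut only if the first vertex $c$ with $e_c\le u$ has $e_c=u$. The vertex with the $t$-th smallest value of $e_c$ plays this role with probability at most $1/(rt)$. Summing over $t$ gives the bound. ∎

## 3 Transitive Closeness Testing Algorithm

In this section we prove Theorem 1.3 and Corollary 1.6. Given a failure probability $\delta\in(0,1/2)$ and an integer batch size $m$, set
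$$J=\lfloor\log_2k\rfloor+1,\qquad \eta=2^{-19}J^{-2},\qquad T_0=4J^2/\eta+1,\qquad T=1+2JT_0,$$
$$L=\ln(5TJk^4/\delta),\qquad \theta=4\sqrt{L/m},\qquad \beta=20L/\sqrt m.$$
Thus $T=O(\log^5k)$ and $L=O(\log(k/\delta))$.

**Definition 3.1** (Probe). A *probe* of a graph $H$ is a triple $(s,A,B)$ with $|A|,|B|\ge s$, where $s\le k$ is a power of two, $A=\mathrm{Ball}_H(i,s)$, and $B=\mathrm{Ball}_H(j,s')$ for some $i,j\in[k]$ and $s'\in\{s,2s\}$. We allow $i=j$.

A graph has at most $2Jk^2$ probes.

> **Algorithm 1: ClosenessGraph**
>
> **Input:** sample access to $\mathbf p_1,\dots,\mathbf p_k$.
> **Parameters:** batch size $m\ge L$, failure probability $\delta$.
> **Output:** a graph on $[k]$.
>
> 1. Draw $m$ samples from each distribution. Let $H_0$ have an edge $ab$ whenever $\|\hat{\mathbf p}_a-\hat{\mathbf p}_b\|_2\le\theta$.
> 2. For rounds $t=1,\dots,T$:
>    * (a) Draw two fresh batches of $\mathrm{Poi}(m)$ samples from each distribution.
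>    * (b) For each probe $(s,A,B)$ of $H_{t-1}$, pool the first batches of $A$ and keep each sample independently with probability $s/|A|$. Let $X$ be the resulting histogram. Form $Y$ likewise from the second batches of $B$, with probability $s/|B|$. Set $\phi(x)=\mathrm{sgn}(X_x-Y_x)$.
>    * (c) Form a new $\hat{\mathbf p}_a$ from $m$ fresh samples, for each $a$.
>    * (d) Obtain $H_t$ from $H_{t-1}$ by deleting every edge $ab$ for which some $\phi$ from (b) has $|\langle\phi,\hat{\mathbf p}_a-\hat{\mathbf p}_b\rangle|>\theta$.
> 3. Return $H_T$.
>
> If the Poisson batches of some distribution would exceed $4Tm$ samples in total, stop and return the empty graph.

The algorithm does not use $\varepsilon$, and its guarantee covers all distances at once.

**Proposition 3.2** (Closeness Graph). *Algorithm 1 takes at most $6Tm$ samples from each distribution. With probability at least $1-\delta$, identical distributions are adjacent in its output, and any $a,b$ at finite distance $d$ satisfy*
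$$\|\mathbf p_a-\mathbf p_b\|_1\le\sqrt\Lambda\,\frac{n^{1/2}}{m^{3/4}}+\sqrt\Lambda\,\frac{(nd)^{1/4}}{m^{1/2}}+\Lambda\,\frac d{m^{1/2}},\qquad\text{where }\Lambda=52000J^2L.$$

### 3.1 A Divergence for Each Scale

We measure the discrepancy between distributions that are $s$ steps apart by
$$D_s(\mathbf p,\mathbf q)=\frac1{s^2m}\sum_x\psi\big(sm\,\mathbf p(x),\,sm\,\mathbf q(x)\big)=\sum_x\frac{m(\mathbf p(x)-\mathbf q(x))^2}{sm|\mathbf p(x)-\mathbf q(x)|+\sqrt{1+sm\min(\mathbf p(x),\mathbf q(x))}}.$$
This quantity is symmetric in $\mathbf p,\mathbf q$ and nonincreasing in $s$. Since $u\mapsto\sqrt{1+u}$ is $\frac12$-Lipschitz on $[0,\infty)$, we have
$$\frac{|y-z|}{|y-z|+\sqrt{1+y}}\le\gamma(y,z)\le\frac{2|y-z|}{|y-z|+\sqrt{1+y}}.\tag{2}$$

**Lemma 3.3** (Properties of $D_s$). *For all distributions over $[n]$ and all $s\ge1$:*

1. *$D_s(\mathbf q_0,\mathbf q_r)\le r\sum_{t=1}^rD_s(\mathbf q_{t-1},\mathbf q_t)$.*
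2. *$D_s(\mathbf q,\mathbf p_A)\le2\max_{a\in A}D_s(\mathbf q,\mathbf p_a)$.*
3. *If $D_s(\mathbf p,\mathbf q)\le D$, then $\|\mathbf p-\mathbf q\|_1\le sD+\big(D(n+\sqrt{nsm})/m\big)^{1/2}$.*

*Proof.* For Part 1, we argue in each coordinate. Take $y_0,\dots,y_r\ge0$, and assume by symmetry that $y_0\le y_r$. Let $u_t=|y_t-y_{t-1}|$ and $U=\sum_tu_t$. The denominator of $\psi(y_{t-1},y_t)$ is at most $u_t+\sqrt{1+y_{t-1}}\le U+\sqrt{1+y_0}$. Hence
$$r\sum_t\psi(y_{t-1},y_t)\ge\frac{r\sum_tu_t^2}{U+\sqrt{1+y_0}}\ge\frac{U^2}{U+\sqrt{1+y_0}}\ge\psi(y_0,y_r).$$
The last step uses $U\ge y_r-y_0$.

For Part 2, the function $h_y(u)=u^2/(|u|+\sqrt{1+y})$ is convex. By (2), $h_y(z-y)\le\psi(y,z)\le2h_y(z-y)$. Jensen's inequality in each coordinate gives the claim.

For Part 3, let $e=\|\mathbf p-\mathbf q\|_1$. The denominators in the second formula for $D_s$ sum to at most $sme+n+\sqrt{nsm}$. By Cauchy–Schwarz,
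$$e^2\le sDe+D(n+\sqrt{nsm})/m.$$
Solving for $e$ gives the claim. ∎

The next lemma says that, in expectation, a learned sign vector separates the two distributions it was learned from. It also limits the effect of that vector on any third distribution.

**Lemma 3.4** (Expected Sign Vector). *Let $g(x)=\mathbb E\,\mathrm{sgn}(X_x-Y_x)$, where $X_x\sim\mathrm{Poi}(sm\,\mathbf p(x))$ and $Y_x\sim\mathrm{Poi}(sm\,\mathbf q(x))$ are independent. Then*
$$\langle g,\mathbf p-\mathbf q\rangle\ge\tfrac s{40}D_s(\mathbf p,\mathbf q).$$
*Moreover, every distribution $\mathbf p'$ satisfies*
$$|\langle g,\mathbf p'-\mathbf p\rangle|\le6s\big(D_s(\mathbf p,\mathbf q)+2D_s(\mathbf p,\mathbf p')\big),$$
*and this second bound also holds with $\mathbf p$ and $\mathbf q$ exchanged.*

*Proof.* The first bound follows by summing Claim 2.3 over coordinates. For the second, by the same claim, it suffices to show
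$$\gamma(y,z)\,|y'-y|\le\psi(y,z)+2\psi(y,y').$$
If $|y'-y|\le|z-y|$, the left side is at most $\psi(y,z)$. Otherwise, (2) and the monotonicity of $u/(u+\sqrt{1+y})$ give $\gamma(y,z)\le2\gamma(y,y')$. The left side is then at most $2\psi(y,y')$. Exchanging $\mathbf p$ and $\mathbf q$ only changes the sign of $g$. ∎

### 3.2 The Effect of One Round

Conditioned on $H_{t-1}$, the entries of $X$ and $Y$ for a probe $(s,A,B)$ are independent Poisson variables with means $sm\,\mathbf p_A(x)$ and $sm\,\mathbf p_B(x)$. The conditional mean of $\phi$ is thus the vector $g$ of Lemma 3.4 for the pair $(\mathbf p_A,\mathbf p_B)$. We call $g$ the *mean vector* of the probe.

**Lemma 3.5.** *With probability at least $1-\delta$, the algorithm does not stop early and the following hold.*

1. *Identical distributions are adjacent in every $H_t$.*
2. *For every $t\ge1$, every probe of $H_{t-1}$ with mean vector $g$, and every edge $ab$ of $H_t$, we have $|\langle g,\mathbf p_a-\mathbf p_b\rangle|\le\beta$.*

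*Proof.* Run the algorithm without its stopping rule. Consider the inequalities
$$\|\hat{\mathbf p}_a-\mathbf p_a\|_2\le\theta/2,\qquad|\langle\phi,\hat{\mathbf p}_a-\mathbf p_a\rangle|\le\theta/2,\qquad|\langle\phi-g,\mathbf p_a-\mathbf p_b\rangle|\le\sqrt{2L}\,\|\mathbf p_a-\mathbf p_b\|_2.$$
We require the first in Step 1, and the other two for every probe of every round, for all $a,b$.

By Fact 2.1, each instance of the first fails with probability at most $e^{-L}$. Each instance of the second fails with probability at most $2e^{-L}$, because the samples in Step 2(c) are independent of $\phi$. The same bound holds for the third, because the coordinates of $\phi$ are independent given $H_{t-1}$. Each distribution exceeds its budget with probability at most $e^{-2Tm/3}\le e^{-L}$. In total, the failure probability is at most
$$(2k+T\cdot2Jk^2\cdot2k^2)\,e^{-L}\le\delta.$$

Suppose nothing fails. The first two inequalities give Part 1. An edge $ab$ of $H_t$ is also an edge of $H_0$, so $\|\mathbf p_a-\mathbf p_b\|_2\le2\theta$. It survived round $t$, so $|\langle\phi,\mathbf p_a-\mathbf p_b\rangle|\le2\theta$. Therefore
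$$|\langle g,\mathbf p_a-\mathbf p_b\rangle|\le2\theta(1+\sqrt{2L})\le\beta.\qquad∎$$

In the next two lemmas we assume the conclusions of Lemma 3.5, and the arguments are deterministic. Define the *discrepancy* of a graph by
$$\kappa(H)=\max\big\{D_{d_H(a,b)}(\mathbf p_a,\mathbf p_b):1\le d_H(a,b)<\infty\big\},$$
with $\kappa(H)=0$ if $H$ has no edges. Deleting edges cannot increase $\kappa$, since $D_s$ is nonincreasing in $s$.

**Lemma 3.6** (Stable Probes). *Let $(s,A,B)$ be a probe of $H_{t-1}$. Suppose that $A'\subseteq A$ and $B'\subseteq B$ satisfy $|A|\le(1+\eta)|A'|$ and $|B|\le(1+\eta)|B'|$. Suppose also that $d_{H_t}(a,b)\le4s$ for all $a\in A'$ and $b\in B'$. Then*
$$D_s(\mathbf p_A,\mathbf p_B)\le320\beta+2^{16}\eta\,\kappa(H_{t-1}).$$

*Proof.* Write $D=D_s(\mathbf p_A,\mathbf p_B)$ and $\kappa=\kappa(H_{t-1})$, and let $g$ be the mean vector of the probe. Sum Part 2 of Lemma 3.5 along shortest paths in $H_t$, and average over $A'\times B'$. This gives
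$$\langle g,\mathbf p_{A'}-\mathbf p_{B'}\rangle\le4s\beta.\tag{3}$$

We next bound the influence of the lost vertices. Any $c,c'\in A$ are joined in $H_{t-1}$ by a path of length at most $4s$. Cut it into four pieces of length at most $s$. The endpoints of each piece have $D_s\le\kappa$, so Part 1 of Lemma 3.3 gives $D_s(\mathbf p_c,\mathbf p_{c'})\le16\kappa$. Part 2 of that lemma then gives $D_s(\mathbf p_c,\mathbf p_A)\le32\kappa$. By Lemma 3.4,
$$|\langle g,\mathbf p_c-\mathbf p_A\rangle|\le6s(D+64\kappa)\qquad\text{for all }c\in A.$$
Since $\mathbf p_A-\mathbf p_{A'}=|A'|^{-1}\sum_{c\in A\setminus A'}(\mathbf p_c-\mathbf p_A)$, it follows that
$$|\langle g,\mathbf p_A-\mathbf p_{A'}\rangle|\le6\eta s(D+64\kappa).\tag{4}$$
The same argument applies to $B$ and $B'$.

Combining (3), the two copies of (4), and the first bound of Lemma 3.4 yields
$$D/40\le4\beta+12\eta(D+64\kappa).$$
As $12\eta\le1/80$, we obtain $D\le320\beta+61440\,\eta\kappa$. ∎

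### 3.3 Contraction of the Discrepancy

**Lemma 3.7** (Contraction). *For $0\le t_0\le T-T_0$, we have $\kappa(H_{t_0+T_0})\le1280J^2\beta+\kappa(H_{t_0})/2$.*

*Proof.* Fix $i\ne j$ at finite distance $d$ in $H_{t_0+T_0}$. Let $s^*$ be the largest power of two not exceeding $d$. For $t_0\le t\le t_0+T_0$, consider the balls
$$B_t(c,s)=\mathrm{Ball}_{H_t}(c,s),\qquad c\in\{i,j\},\quad s\in\{1,2,4,\dots,s^*\}.$$
There are at most $2J$ choices of $(c,s)$. Each ball contains $s$ vertices of a shortest $i$–$j$ path in $H_{t_0+T_0}$, and it can only shrink as $t$ grows.

The size of one ball can drop by a factor exceeding $1+\eta$ in at most $\ln k/\ln(1+\eta)\le2J/\eta$ rounds. Since $T_0>4J^2/\eta$, some round $t\in(t_0,t_0+T_0]$ satisfies
$$|B_{t-1}(c,s)|\le(1+\eta)\,|B_t(c,s)|\qquad\text{for all these }(c,s).$$
For this $t$, consider the sequence
$$\{i\}=B_{t-1}(i,1),\ B_{t-1}(i,2),\ \dots,\ B_{t-1}(i,s^*),\ B_{t-1}(j,s^*),\ \dots,\ B_{t-1}(j,1)=\{j\}.$$
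It has fewer than $2J$ consecutive pairs. Each pair forms a probe of $H_{t-1}$ whose scale $s\le d$ is the smaller of the two radii.

Apply Lemma 3.6 to each probe, taking $A',B'$ to be the corresponding balls of $H_t$. The distance condition holds. For concentric balls, the distances are below $3s$. For the middle pair, they are below $2s^*+d<4s^*$, because $d_{H_t}(i,j)\le d$.

Since $D_d\le D_s$ and $\kappa(H_{t-1})\le\kappa(H_{t_0})$, Part 1 of Lemma 3.3 gives
$$D_d(\mathbf p_i,\mathbf p_j)\le4J^2\big(320\beta+2^{16}\eta\,\kappa(H_{t_0})\big)=1280J^2\beta+\kappa(H_{t_0})/2.$$
Maximizing over $i,j$ proves the lemma. ∎

*Proof of Proposition 3.2.* The algorithm takes at most $m+Tm+4Tm\le6Tm$ samples from each distribution. Assume the conclusions of Lemma 3.5. They include the adjacency of identical distributions.

For an edge $ab$ of $H_1$, apply Lemmas 3.4 and 3.5 to the probe $(1,\{a\},\{b\})$. This gives $D_1(\mathbf p_a,\mathbf p_b)\le40\beta$. Part 1 of Lemma 3.3 then gives $\kappa(H_1)\le40k^2\beta$. Applying Lemma 3.7 a total of $2J$ times, and using $4^J>k^2$, we get
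$$\kappa(H_T)\le2560J^2\beta+40\beta\le\Lambda/\sqrt m.$$
The claimed bound is now Part 3 of Lemma 3.3, with $s=d$ and $D=\Lambda/\sqrt m$. ∎

### 3.4 From the Graph to a Partition

*Proof of Theorem 1.3.* Run Algorithm 1 with $\delta=\rho/2$. If $\rho\le1/k$, output the connected components and set $d=k$. Otherwise, apply Lemma 2.4 with $r=\lceil2(1+\ln k)/\rho\rceil$ and set $d=2r$. In both cases $d=O(\ell\log k)$, and vertices in the same block are at distance at most $d$.

Choose the batch size
$$m=\Big\lceil\max\big\{(4\Lambda n/\varepsilon^2)^{2/3},\ 4\Lambda\sqrt{nd}/\varepsilon^2,\ 4\Lambda^2d^2/\varepsilon^2\big\}\Big\rceil\ge L.$$
Each of the three terms in Proposition 3.2 is then at most $\varepsilon/2$. So, except with probability $\rho/2$, every block has total variation diameter below $\varepsilon$ and every identical pair is an edge. Connected components cut no edge, and Lemma 2.4 cuts each edge with probability at most $\rho/2$. This proves all the guarantees.

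The number of samples per distribution is $6Tm=O(m^\star\log^{11}k\,\log^2(k/\rho))$. The running time is polynomial in $n$, $k$ and $m$. ∎

*Proof of Corollary 1.6.* Partition the distributions using Theorem 1.3 with parameters $(\varepsilon/2,\rho/2)$. Run the ordinary tester on each distribution, amplified to error $\rho/(2k)$. Accept all members of a block if some member passes, and otherwise reject them all. Identical distributions can receive different verdicts only if they are split.

Except with probability $\rho$, all the ordinary tests are correct and all blocks have diameter below $\varepsilon/2$. In that case every distribution with the property is accepted. If a distribution is $\varepsilon$-far from the property, then its whole block is $\varepsilon/2$-far and is rejected. ∎

## 4 Pairwise Transitive Testing Algorithm

The upper bound in Theorem 1.5 comes from applying the locality-sensitive hash of [DIIM04] to the empirical distribution.

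**Lemma 4.1.** *There is a pairwise $(\varepsilon,\rho)$-transitive closeness tester with $m=\lceil200n\varepsilon^{-2}\rho^{-2}\rceil$ samples.*

*Proof.* Let the random string consist of a standard Gaussian $z\in\mathbb R^n$ and a uniform $u\in[0,1]$. Put $w=\varepsilon/(10\sqrt n)$, and give a sample the label $\lfloor\langle z,\hat{\mathbf p}\rangle/w+u\rfloor$.

If $\mathbf p=\mathbf q$, the labels differ with probability at most
$$\mathbb E|\langle z,\hat{\mathbf p}-\hat{\mathbf q}\rangle|/w\le\sqrt{2/m}\,/w\le\rho.$$

If $d_{\rm TV}(\mathbf p,\mathbf q)\ge\varepsilon$, then $\|\mathbf p-\mathbf q\|_2\ge20w$. By Fact 2.1 and Markov's inequality, $\|\hat{\mathbf p}-\hat{\mathbf q}\|_2\ge10w$ with probability at least $0.9$. Given this, $|\langle z,\hat{\mathbf p}-\hat{\mathbf q}\rangle|\ge w$ with probability at least $0.9$, and then the labels differ. ∎

## 5 Lower Bounds for Transitive Testing

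A tester for $k$ distributions also handles fewer, since the missing inputs can be simulated. Both hard instances below use $N=\lfloor n/2\rfloor$, and identify $2N$ domain elements with pairs $(x,\sigma)\in[N]\times\{\pm1\}$. We call $x$ the *bin* of a sample and $\sigma$ its *sign*.

### 5.1 Lower Bound for General Testers

A transitive tester is in particular a closeness tester. By [Pan08, CDVV14], it therefore has
$$m=\Omega\big(n^{2/3}\varepsilon^{-4/3}+\sqrt n\,\varepsilon^{-2}\big).\tag{5}$$
This proves Theorem 1.4 when $\ell<200$. Assume now that $\ell\ge200$, and set
$$K=\min\big(\lfloor(k-1)/2\rfloor,\ \lfloor1/(100\rho)\rfloor\big),\qquad\Delta=2\varepsilon/K.$$
Then $\ell/200\le K\le\ell$. In this subsection, $L=\ln(70K^3\varepsilon^{-4})$.

**Definition 5.1** (Chain Hard Instance). Choose $v\in\{\pm1\}^N$ and $b\in\{0,1\}^K$ uniformly and independently. For $\xi\in[0,2\varepsilon]$, let
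$$\mathbf q_\xi(x,\sigma)=\frac{1+\xi v_x\sigma}{2N},$$
as in [Pan08]. The input consists of the *anchors* $\mathbf q_{j\Delta}$ for $0\le j\le K$, and the *copies* $\mathbf q_{(j-1+b_j)\Delta}$ for $1\le j\le K$.

Let the observation $Y$ consist of all the samples, possibly together with $v$. Let $b^{\oplus j}$ denote $b$ with its $j$-th bit flipped, and define
$$\lambda_j=\ln\frac{\Pr[Y\mid b]}{\Pr[Y\mid b^{\oplus j}]}.$$

**Lemma 5.2** (Some Bit Must Be Learned). *If a transitive tester with $m$ samples exists, then $\Pr[\max_j|\lambda_j|>0.2]>0.1$.*

*Proof.* The first and last anchors are at total variation distance $\varepsilon$. With probability at least $2/3-K\rho>0.65$, the tester separates them and puts every copy in the block of the anchor it equals. In that event some anchors $j-1$ and $j$ lie in different blocks, and the block of copy $j$ reveals $b_j$. So from $Y$ one can name an index and guess its bit with success probability above $0.65$.

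On the other hand, Bayes' rule gives $|\mathbb E[(-1)^{b_j}\mid Y,b_{-j}]|=\tanh(|\lambda_j|/2)$, where $b_{-j}$ denotes the other bits. By Jensen's inequality, any such guess succeeds with probability at most
$$\frac12+\frac12\,\mathbb E\max_j\big|\mathbb E[(-1)^{b_j}\mid Y]\big|\le\frac12+\frac12\,\mathbb E\max_j\tanh(|\lambda_j|/2).$$
If the conclusion failed, the right side would be at most $0.6$. ∎

Fix $b$ and $j$. We expose $Y$ in the following order: first $v$ if it is included, then all bins, then all signs outside copy $j$, and finally the signs $\sigma_1,\dots,\sigma_m$ of copy $j$. Everything before the last stage has the same law under $b$ and $b^{\oplus j}$. Let $\mu_t$ and $\mu_t'$ be the conditional means of $\sigma_t$ given the past, under $b$ and $b^{\oplus j}$ respectively. Both lie in $[-2\varepsilon,2\varepsilon]$, and
$$\lambda_j=\sum_{t=1}^m\ln\frac{1+\sigma_t\mu_t}{1+\sigma_t\mu'_t}.\tag{6}$$

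**Lemma 5.3.** *Suppose $mL\zeta^2\le1/400$. Then, given $b$, the probability that both $|\lambda_j|>0.2$ and $\max_t|\mu_t-\mu'_t|\le\zeta$ hold is at most $2e^{-L}$.*

*Proof.* Multiply the $t$-th term of (6) by the indicator of $|\mu_t-\mu_t'|\le\zeta$, which is determined by the past. The resulting term has absolute value at most $2\zeta$.

When the indicator is one, the conditional mean of the term is a KL divergence. It therefore lies between $0$ and the $\chi^2$-divergence $(\mu_t-\mu_t')^2/(1-\mu_t'^2)\le2\zeta^2$. By Fact 2.1, except with probability $2e^{-L}$, the modified sum has absolute value at most $2m\zeta^2+2\zeta\sqrt{2mL}<0.2$. ∎

*Proof of Theorem 1.4.* We treat the third and second terms of $m^\star$ in turn.

**The third term.** Include $v$ in $Y$. Then $|\mu_t-\mu_t'|=\Delta$ always. If $mL\Delta^2\le1/400$, Lemma 5.3 gives $\Pr[\max_j|\lambda_j|>0.2]\le2Ke^{-L}\le0.1$, contradicting Lemma 5.2. Hence
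$$m=\Omega(K^2\varepsilon^{-2}/L).\tag{7}$$

**The second term.** Let $m_1=\sqrt{nK}\,\varepsilon^{-2}$. If $n<K^3$, then $m_1\le K^2\varepsilon^{-2}$. If $n>K^3\varepsilon^{-4}$, then $m_1\le n^{2/3}\varepsilon^{-4/3}$. By (5) and (7), we may therefore assume $K^3\le n\le K^3\varepsilon^{-4}$. We may also assume $m\le m_1$. The quantity $R_0=Km_1/n$ then satisfies
$$1\le R_0\le\varepsilon^{-2},\qquad m_1R_0=K^2\varepsilon^{-4}.\tag{8}$$

This time, do not include $v$ in $Y$. The bins are uniform and independent of $(v,b)$. Each receives at most $(2K+1)m_1/N\le9R_0$ samples in expectation. By Fact 2.1, except with probability $Ne^{-L}$, each receives at most $R=18R_0L$. Suppose this holds.

Consider the $t$-th sample of copy $j$, and let $x$ be its bin. Let $y$ be the sum of the earlier signs of copy $j$ in bin $x$. Let
$$h=\sum_u\sigma_u\operatorname{artanh}\xi_u,$$
where $u$ ranges over the samples in bin $x$ outside copy $j$, and $\xi_u$ is the parameter of the distribution that produced $u$. If copy $j$ has parameter $\xi$, then the posterior mean of $v_x$ given the past is $\tanh(h+y\operatorname{artanh}\xi)$. Thus $\mu_t$ and $\mu_t'$ are values of
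$$\xi\mapsto\xi\tanh(h+y\operatorname{artanh}\xi)$$
at two points of $[0,2\varepsilon]$ that are $\Delta$ apart. On this interval, $\operatorname{artanh}\xi\le\xi/(1-\xi^2)\le3\varepsilon$. Differentiating gives
$$|\mu_t-\mu_t'|\le\Delta\,(|h|+6\varepsilon|y|).$$

Given $v$, $b$ and the bins, the signs are independent with means in $[-2\varepsilon,2\varepsilon]$. Put $W=2\varepsilon R+\sqrt{2RL}$. By Fact 2.1, $|y|\le W$ and $|h|\le3\varepsilon W$, except with probability $4e^{-L}$. By (8), $W\le42L\sqrt{R_0}$, and so
$$|\mu_t-\mu'_t|\le9\varepsilon W\Delta\le756L/\sqrt{m_1}=:\zeta.$$

If $mL\zeta^2\le1/400$, then Lemma 5.3 and a union bound over $j$ and $t$ give
$$\Pr[\max_j|\lambda_j|>0.2]\le(N+4Km+2K)e^{-L}\le7K^3\varepsilon^{-4}e^{-L}=0.1.$$
This contradicts Lemma 5.2. Hence $m=\Omega(m_1/L^3)$, which together with (5) and (7) proves the theorem. ∎

**Remark 5.4.** The chain argument uses soundness only for the first and last anchors. Pair each input with $\mathbf q_0$, and partition the inputs according to their closeness verdicts. The argument then applies to any procedure for closeness with the guarantees of Corollary 1.6. Since (5) applies as well, that corollary is optimal for closeness up to logarithmic factors.

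### 5.2 Lower Bound for Unboundedly Many Distributions

**Definition 5.5** (Gaussian Hard Instance). Let $\omega=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Let $\alpha=32\varepsilon\le1/2$. For a standard Gaussian $z\in\mathbb R^N$, define
$$\mathbf q_z(x,\sigma)=\frac{1+\alpha\sigma\,\omega(z_x)}{2N}.$$
A *twin pair* consists of two independent sequences of $m$ samples from the same random $\mathbf q_z$. An *unrelated pair* uses independent $z,z'$ for the two sequences.

The function $\omega$ is $1$-Lipschitz, and each $\omega(z_x)$ is uniform on $[-1,1]$. So each $x$ has $|\omega(z_x)-\omega(z'_x)|\le1/8$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most half of the coordinates. Since $d_{\rm TV}(\mathbf q_z,\mathbf q_{z'})=\frac\alpha{2N}\sum_x|\omega(z_x)-\omega(z'_x)|$, we get
$$\Pr[d_{\rm TV}(\mathbf q_z,\mathbf q_{z'})\ge\varepsilon]\ge3/4.\tag{9}$$

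A twin pair is one stationary step of the sample random walk of [DGKLY25], here with a fixed sample size. For $f:[n]^m\to[0,1]$, let
$$e_f(S,S')=f(S)(1-f(S'))+f(S')(1-f(S)).$$
Let $\mathrm{tw}(f)$ and $\mathrm{un}(f)$ be the expectations of $e_f$ over a twin pair and an unrelated pair. When $f$ is an indicator, the next lemma is a bound on the conductance of the walk.

**Lemma 5.6** (Conductance of the Sample Random Walk). *For every $f:[n]^m\to[0,1]$,*
$$\mathrm{un}(f)\le\big(2+4\alpha\sqrt{m/N}\big)\,\mathrm{tw}(f).$$

*Proof.* Let $F(z)$ be the mean of $f$ under $\mathbf q_z^{\otimes m}$. Then $\mathrm{tw}(f)=2\,\mathbb E[F(1-F)]$, and
$$\mathrm{un}(f)=\mathrm{tw}(f)+\mathbb E(F(z)-F(z'))^2\le\mathrm{tw}(f)+\mathbb E|F(z)-F(z')|.$$

For a unit vector $u$, the derivative $\partial_uF$ is the covariance of $f$ with the score $\sum_{t=1}^m\partial_u\ln\mathbf q_z(x_t,\sigma_t)$. The terms of the score are independent and centered. The $t$-th has absolute value at most $2\alpha|u_{x_t}|$, and hence variance at most $4\alpha^2/N$. As $\mathrm{Var}(f)\le1/4$, Cauchy–Schwarz gives $\|\nabla F\|_2\le\alpha\sqrt{m/N}$.

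Let $G=3F^2-2F^3$. Then $|G-F|\le F(1-F)$ and $\nabla G=6F(1-F)\nabla F$. By Fact 2.2,
$$\mathbb E|F(z)-F(z')|\le\mathrm{tw}(f)+\mathbb E|G(z)-G(z')|\le\big(1+3\sqrt{\pi/2}\,\alpha\sqrt{m/N}\big)\,\mathrm{tw}(f).$$
Since $3\sqrt{\pi/2}<4$, the lemma follows. ∎

*Proof of Theorem 1.5.* The optimal sample complexity is nondecreasing in $k$. It is at most the pairwise complexity, which Lemma 4.1 bounds. It therefore equals a fixed integer $m$ for all large $k$, and it suffices to show that $m=\Omega(n\varepsilon^{-2}\rho^{-2})$.

Let $k$ tend to infinity through multiples of four. Draw independent $z_1,\dots,z_{k/2}$, and give the distribution $\mathbf q_{z_j}$ to both indices $2j-1$ and $2j$. Let $S_a$ be the sample sequence of index $a$. For $j\le k/4$, the pairs $(S_{4j-3},S_{4j-2})$ are i.i.d. twin pairs, and the pairs $(S_{4j-2},S_{4j-1})$ are i.i.d. unrelated pairs.

Run the tester after a uniformly random relabeling of the indices, and undo the relabeling in its output. Color each block with an independent fair bit, obtaining $\chi:[k]\to\{0,1\}$. By completeness, each of the twin pairs gets two different colors with probability at most $\rho/2$. By soundness and (9), each of the unrelated pairs does so with probability at least $\frac34\cdot\frac23\cdot\frac12=\frac14$.

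Let $f(S)$ be the average of $\chi(a)$ over the indices with $S_a=S$, or $0$ if there are none. Given the samples, the law of $\chi$ is invariant under permutations of indices that hold equal sequences. So, given the samples and $f$, the coloring is uniform among those with the prescribed averages. For $a\ne b$ it follows that
$$\big|\Pr[\chi(a)\ne\chi(b)\mid\text{samples},f]-e_f(S_a,S_b)\big|\le1/M_a,$$
where $M_a$ is the number of indices holding $S_a$. Indeed, the difference is $0$ when $S_a\ne S_b$, and is $2f(S_a)(1-f(S_a))/(M_a-1)$ otherwise.

There are finitely many possible sequences. By the law of large numbers, $\min_aM_a\to\infty$ in probability. Likewise, the empirical laws of the twin pairs and of the unrelated pairs converge to their true laws in expected total variation. Since $0\le e_f\le1$, this controls the empirical averages of $e_f$ uniformly in $f$. Therefore
$$\mathbb E\,\mathrm{tw}(f)\le\rho/2+o(1),\qquad\mathbb E\,\mathrm{un}(f)\ge1/4-o(1).$$
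Lemma 5.6 now gives $1/4\le(2+4\alpha\sqrt{m/N})\,\rho/2$. As $\rho\le1/8$, we conclude that $m\ge N/(16\alpha\rho)^2=\Omega(n\varepsilon^{-2}\rho^{-2})$. ∎

## Appendix

### A Proof of Claim 2.3

By antisymmetry, assume $y\ge z$. Let $\tau=\sqrt{1+z}$ and $u=(y-z)/\tau$. Then $\gamma(y,z)=u/(1+u)$, so
$$\gamma(y,z)\le\min(1,u)\le2\gamma(y,z).$$
Let $X_t\sim\mathrm{Poi}(t)$ be independent of $Y$, and let $G(t)=\mathbb E\,\mathrm{sgn}(X_t-Y)$. We have $G(z)=0$ and
$$G'(t)=\mathbb E[\mathrm{sgn}(X_t+1-Y)-\mathrm{sgn}(X_t-Y)]=\Pr[X_t-Y\in\{-1,0\}]\ge0.$$

**Upper bound.** Every atom of $Y$ has mass at most $\sqrt2/\tau$. This is trivial for $z\le1$. For $z>1$, the largest atom is at $j=\lfloor z\rfloor\ge z/2$, and its mass is at most
$$e^{-j}j^j/j!\le(2\pi j)^{-1/2}\le\sqrt2/\tau.$$
Hence $G'\le3/\tau$, and $G(y)\le\min(1,3u)\le6\gamma(y,z)$.

**Lower bound.** Let $t\in[z,z+\tau]$, so that $\sqrt t\le\sqrt z+1\le\sqrt2\,\tau$. Put $\lambda=\sqrt{tz}\le t$, and let $Z\sim\mathrm{Poi}(\lambda)$. Then
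$$G'(t)\ge\Pr[X_t=Y]=e^{-(\sqrt t-\sqrt z)^2}\sum_j\Pr[Z=j]^2\ge e^{-1}\sum_j\Pr[Z=j]^2.$$
By Chebyshev's inequality, $Z$ puts mass at least $3/4$ on a set of at most $4\sqrt\lambda+1\le7\tau$ integers. Cauchy–Schwarz gives
$$G'(t)\ge\frac{9}{112\,e\,\tau}\ge\frac1{40\tau}.$$
Integrating, $G(y)\ge\min(1,u)/40\ge\gamma(y,z)/40$. ∎
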